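# Stably Degenerate Global Minima of ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Milne showed that the square loss of a ReLU network with weight decay is piecewise strongly convex on an explicit open set. We show that this property need not extend to the global minimizers, even when the data are random. Let $V$ be any non-empty compact real algebraic set defined by integer polynomials. We construct a bias-free, scalar-output network with three hidden layers, a data distribution with a smooth density, and an open interval of decay parameters. With probability tending to one exponentially in the sample size, the set of all global minimizers, modulo permutations of neurons, is homeomorphic to $V$, and distinct points of $V$ give distinct predictors. With widths $O(k)$, the same construction gives a global minimizer that is unique up to permutations but flat to order $2^k$. The widths and the distribution are chosen in terms of $V$ or $k$.

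## 1 Introduction

Weight decay removes the rescaling symmetry of a ReLU network and adds positive curvature in every direction. It is natural to hope that it also makes minima isolated and well conditioned. Milne [13] proved a result of this kind: on an explicit open set of weights, the regularized loss is piecewise strongly convex and its local minima are isolated.

How far can this set be enlarged? An elementary computation (Lemma 1) shows that it contains no local minimum other than the origin, so an extension to trained networks must leave it. Two obstacles are familiar. A network with spare neurons can split a neuron without changing its function or its norm. Specially arranged data can also create ties between different functions. A plausible extension would allow for both, asking only that *global* minima be non-degenerate for *almost all* data, in the directions that change the predictor.

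We show that this extension fails for networks with three hidden layers. For suitable widths and a suitable distribution with a smooth density, either of the following can be made to hold with probability tending to one:

1. the optimal predictors form a copy of a prescribed compact algebraic set defined over the integers, such as a sphere or a figure eight;
2. the global minimizer is unique up to permutations, but is flat to an order exponential in the width.

The same conclusions hold on open sets of inputs, labels and decay parameters. Neither a small perturbation of the data nor a larger sample removes the degeneracy.

### 1.1 Related Work

Several other kinds of genericity do remove degeneracy. A generic linear term added to a lower semicontinuous semialgebraic function gives quadratic growth at every local minimizer [6]. A separate generic decay coefficient for each weight makes a smooth loss Morse [3], extending work on linear networks [12]. With ordinary weight decay, deep matrix factorization has a unique end-to-end minimizer for almost every target [9], and error bounds are available for deep linear networks [4]. Without regularization, the worst Łojasiewicz exponent at global minima of depth-$L$ matrix factorization is $1-1/(2L)$ [7]. This corresponds to flatness of order $2L$, whatever the width.

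On the negative side, Kim, Mishkin and Pilanci [10] construct datasets for which a two-layer ReLU network has a continuum of optimal predictors. Their optimal sets are described by polytopes. Bertschinger et al. [2] encode polynomial systems in unregularized two-output networks that must fit prescribed data exactly. These are the closest earlier results. Here the equations must survive perturbation of every input and label, the regularizer must be constant on their solutions, and all other networks of the architecture must be worse.

We borrow several tools. The encoding of arithmetic by points and lines is von Staudt's, and underlies Mnëv's universality theorem [14]. The variational formula for the nuclear norm is standard [17]. Recovering layers from bent hyperplanes follows [15, 16]; see also [8]. The importance of non-differentiable minima of ReLU networks was emphasized in [11], and we use ReLU corners as classical exact penalties.

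## 2 Summary of Results

We first state the two results informally. Both concern the square loss of bias-free, scalar-output ReLU networks with three hidden layers. Both hold with a linear output, and also with a ReLU on the output as in [13].

**Theorem 1.** *Let $V$ be a non-empty compact real zero set of integer polynomials. There are widths, a data distribution with a smooth density, and an open interval of values of $\lambda$ with the following property. With probability tending to one as the sample grows, the global minimizers of the regularized loss, modulo permutations of neurons, form a copy of $V$. No two points of this copy compute the same function.*

**Theorem 2.** *For each $k\ge2$ there is an example of this kind, with widths $O(k)$, whose global minimizer is unique up to permutations and flat to order at least $2^k$. The regularized loss is not piecewise strongly convex on any neighbourhood of it.*

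The precise versions are Theorems 3 and 4. Section 3.1 records two facts about Milne's property. Section 3.2 turns polynomial equations into incidences. Section 3.3 places the incidences in a network whose norm does not depend on their solution. Section 3.4 shows that finitely many function values and a norm bound exclude every other network. Section 3.5 chooses labels that keep the incidences exact when the data move. Proofs are in the Appendix.

## 3 Theoretical Results

Let $y(a,W)$ be a bias-free network with $H$ hidden layers, widths $n_0,\dots,n_H,1$, and activation $\sigma(x)=\max(x,0)$. For data $(a_p,b_p)_{p=1}^N$, put
$$\ell(W)=\frac1{2N}\sum_{p=1}^N\big(y(a_p,W)-b_p\big)^2,\qquad \ell_\lambda(W)=\ell(W)+\frac\lambda2\|W\|^2 .$$
From Section 3.2 on, $H=3$ and $n_0=n_1$. We write
$$x_j=\omega_j\cdot a,\qquad z_k=\sum_j u_{kj}\sigma(x_j),\qquad g_i=\sum_k v_{ki}\sigma(z_k),\qquad y=\sum_i w_i\sigma(g_i),$$
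optionally followed by $\sigma$. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1 Two facts about piecewise strong convexity

Suppose $|a_p|\le r$ for all $p$, and let $\|W\|_*$ be the largest operator norm of a layer. The union of the sets on which [13] proves piecewise strong convexity is
$$U(\lambda)=\Big\{W:\ \ell(W)^{1/2}\|W\|_*^{H-1}<\frac{\lambda}{\sqrt2\,H(H+1)r}\Big\}.$$

**Lemma 1.** *Every non-zero local minimizer satisfies $\ell(W)^{1/2}\|W\|_*^{H-1}\ge\lambda/(\sqrt2\,r)$. In particular it lies outside $U(\lambda)$.*

As in [13], $\ell_\lambda$ is *piecewise strongly convex* on an open set $U$ if the following holds for some $\theta>0$. Finitely many closed sets $B_i$ cover $U$, and on $B_i\cap U$ the loss agrees with a smooth function $\phi_i$ whose Hessian is at least $\theta I$ on a neighbourhood of $B_i\cap U$.

**Lemma 2.** *If this holds near a local minimizer $W^*$, then $\ell_\lambda(W)\ge\ell_\lambda(W^*)+\frac\theta2\|W-W^*\|^2$ for $W$ near $W^*$.*

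### 3.2 Equations as incidences

Let $Q$ be a vector of integer polynomials in $t\in\mathbb R^d$, computed from $t,0,1$ using $+,-,\times$. Let $s$ be the total number of inputs, operations and outputs. Assume that $V=Q^{-1}(0)$ is non-empty, compact and contained in $(0,\infty)^d$; the last condition can be arranged by an integer translation. Fix a compact neighbourhood $T\subset(0,\infty)^d$ of $V$, and set $h=(-1,-1,3)$.

**Lemma 3.** *There is a set $E=\{1,\dots,q\}$ of "points" $j$ and "lines" $i$, with $7\le q=O(s)$, and a system of equations in vectors $p_j,l_i\in\mathbb R^3$ consisting of*

- *incidences $l_i\cdot p_j=0$ for certain pairs;*
- *one normalization $c_i\cdot l_i=1$ for each line, where $c_i$ has positive entries;*
- *at most three normalizations $\sum_{k\in D}h_k(p_j)_k=\mathrm{const}$ for each point, where $D\subset\{1,2,3\}$.*

*It has the following properties.*

*(a) A smooth family $(p(t),l(t))$, $t\in T$, satisfies the normalizations exactly and the incidences up to $O(|Q(t)|)$. Each $p_j(t)$ has positive entries, and $t$ is a Lipschitz function of $p(t)$.*

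*(b) The solutions are exactly the members of this family with $t\in V$.*

*(c) If the coefficients and right sides appearing in the normalizations are perturbed slightly, then (a) persists with smooth dependence on the perturbation, and (b) persists near the unperturbed solutions.*

### 3.3 A family of networks with equal norm

The next lemma supplies neurons that compensate for changes in the norms of $p(t)$ and $l(t)$. Let $Z$ have rows $0,\dots,q$ and columns $1,\dots,q$, and consider
$$Z^TZ=S,\qquad \bar c_i\cdot Z_{\cdot i}=\beta_i\quad(1\le i\le q),\qquad (ZO)_{kj}=\beta_{kj}\quad(1\le j<k\le q).\tag{1}$$

**Lemma 4.** *For parameters near $S=O=I$, $\bar c_i=e_0$, $\beta=0$, system (1) has exactly one solution with all entries at most $1/2$. It depends smoothly on the parameters, and equals $Z_0=\binom{0}{-I}$ at the stated values.*

We now define networks $W^\circ(t)$, $t\in T$, using small constants $\epsilon,\delta$ and large constants $M_0,M$. The *simplex* in $\mathbb R^n$ means the $n+1$ vectors $(n+1)e_i-\mathbf 1$ and $-\mathbf 1$. They span $\mathbb R^n$ and sum to zero, so every vector is a strictly positive combination of them.

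**Third layer.** Its neurons are indexed by $E\cup\{\star,\diamond\}$.

**Second layer.** It has $n_2=4q+10$ neurons, of three kinds.

- The *core* $B$ consists of a set $B_0$ of three neurons and *slack* neurons $k_0,\dots,k_q$. Put $v_{k\diamond}=M_0$ on $B$. Put $v_{k\star}=M_0h_k$ on $B_0$ and $v_{k\star}=M_0$ on the slack neurons.
- There are two sets of *dials*. The outgoing vectors of each set are $M$ times the simplex in $\mathbb R^{n_3}$. We write $d_i$ for a dial whose weight to $i$ is positive.
- Each $j\in E$ has a *mask* $m_j$. If $j$ is a point, the mask has weight $0$ to the lines incident with $j$. All other outgoing weights of masks are $-M$.

The *core weights* are the entries of
$$P=(u_{kj})_{k\in B,\,j\in E},\qquad L=(v_{ki})_{k\in B,\,i\in E}.$$
Every other weight of the network is called *outer*.

**Tests.** A test $\tau=(i,D,A,c)$ consists of a third-layer neuron $i$, sets $D\subset B$ and $A\subset E$, and a positive vector $c\in\mathbb R^D$. We use the following tests.

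| Kind | One test for each | $i$ | $D$ | $A$ | $c$ |
|---|---|---|---|---|---|
| 1 | $i\in E$ | $i$ | $B$ | $E$ | $e_{k_0}+\epsilon\mathbf 1$ |
| 2 | $n\in\{2,\dots,q\}$ | $\star$ | $\{k_n\}$ | $\{1,\dots,n-1\}$ | $1$ |
| 3 | line $i$ | $i$ | $B_0$ | points incident with $i$ | $c_i$ |
| 4 | normalization of a point $j$ | $\star$ | its set $D\subset B_0$ | $\{j\}$ | $\mathbf 1$ |

**First layer.** Its neurons are listed below. Outgoing weights that are not specified equal $-1$.

- Each $j\in E$ gives a neuron with weights $P_{\cdot j}$ to the core and weight $1$ to $m_j$.
- Each point $j$ gives a further neuron $j'$ with weight $1$ to $m_j$.
- Each test $\tau$ gives a neuron with weights $c$ to $D$ and weight $1$ to one dial $d_i$.
- Two sets $\Sigma,\Sigma'$ each have the simplex in $\mathbb R^{n_2}$ as their outgoing vectors.
- A set $\Pi$ has positive outgoing vectors, any $n_2$ of which are independent, such as Vandermonde columns. Its size is the least power of two exceeding the number of other first-layer neurons.

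**Core weights.** Take $P=L$. The rows indexed by $B_0$ have columns $\delta p_j(t)$ and $\delta l_i(t)$. Put $Z_\epsilon=Z_0-\epsilon\mathbf 1\mathbf 1^T$, and let $L_\epsilon$ be the matrix with zero rows on $B_0$ and slack rows $Z_\epsilon$. Choose the slack rows $Z$ of $L$ by Lemma 4 so that
$$L^TL=Z_\epsilon^TZ_\epsilon,\qquad (e_{k_0}+\epsilon\mathbf 1)^T(L-L_\epsilon)=0,\qquad Z_{kj}=-\epsilon\quad(1\le j<k\le q).$$
This is possible for small $\epsilon$ and then small $\delta$. As $\delta\to0$, we have $Z\to Z_\epsilon$ uniformly on $T$. We may therefore assume that $Z$ has negative entries and that all core weights are below $1/2$.

**Balancing.** Take $M_0$ large and then $M$ large. For each second-layer neuron, multiply its weights from $\Sigma\cup\Sigma'\cup\Pi$ by a positive factor so that its incoming and outgoing outer weights have equal norm. Set $\omega_j=|u_{\cdot j}|e_j$ and $w_i=|v_{\cdot i}|$. These do not depend on $t$, because $L^TL$ does not. Every hidden neuron now has equal incoming and outgoing norms.

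Three properties of the construction will be used throughout.

- **Steering.** Whatever the other coordinates of $x$ are, positive coordinates on $\Sigma$ (or on $\Sigma'$) can give $z$ any value. A small change in $z$ needs only a small change in those coordinates. Each set of dials steers $g$ in the same way.
- **Test inputs.** If $x_\tau$ is the only positive coordinate of $x$, the active second-layer neurons are $D\cup\{d_i\}$. Since $M$ is large, $g_i>0$ and all other coordinates of $g$ are negative.
- **Lock inputs.** These are the inputs with $x=2e_j-\mathbf 1$ or $x=2e_{j'}-\mathbf 1$, where $j$ is a point. They activate $B_0\cup\{m_j\}$ and $\{m_j\}$ respectively. For $t\in V$, we have $g_i=0$ when $i$ is incident with $j$, and $g_i<0$ otherwise.

Now let $W$ be any weights of this architecture. Its *test sums* are the numbers $\sum_{k\in D}v_{ki}u_{kj}$, for each test and each $j\in A$, and also for $j=\tau$ when $i\in E$. Let $\xi(W)$ list the outer weights and the test sums. By construction, $\xi(W^\circ(t))$ takes a single value $\xi^\circ$ for $t\in V$.

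Tests of kind 1 record $G=L^TP$. Define
$$R(\xi)=\|\text{outer weights}\|^2+2\|G\|_{\rm nuc},\qquad \Delta(\xi)=\sum_{i,j\ \rm incident}\Big(\Big|\sum_{k\in B_0}v_{ki}u_{kj}\Big|+|v_{m_ji}|\Big).$$
If $G=\Gamma O$ is a polar decomposition, expanding the square gives
$$\|W\|^2=R(\xi(W))+\|P-LO\|_F^2.\tag{2}$$
Put $\mathcal S=\{W^\circ(t):t\in V\}$ and $\rho^2=R(\xi^\circ)$.

**Lemma 5.** *For $\xi$ near $\xi^\circ$ with $\Delta(\xi)=0$, there are weights $W_\xi(t)$, $t\in T$, smooth in $(\xi,t)$, with $W_{\xi^\circ}=W^\circ$. Their outer weights are those of $\xi$, and*
$$\|W_\xi(t)\|^2=R(\xi),\qquad |\xi(W_\xi(t))-\xi|\le C|Q(t)|.$$
*Conversely, suppose $\xi(W)=\xi$ and $\|W\|^2=R(\xi)$. If $W$ is near $\mathcal S$, or if $\xi=\xi^\circ$ and all entries of $L$ are at most $1/2$, then $W=W_\xi(t)$ for some $t\in V$.*

A *rescaling* $\zeta$ multiplies the incoming weights of each hidden neuron $n$ by $e^{\zeta_n}$ and its outgoing weights by $e^{-\zeta_n}$. It induces an action $\xi\mapsto\zeta\cdot\xi$.

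**Lemma 6.** *For $\xi$ near $\xi^\circ$, the function $\zeta\mapsto R(\zeta\cdot\xi)$ is strictly convex. For $\xi=\xi^\circ$, its minimizer is $0$.*

### 3.4 Excluding all other networks

Consider the inputs at which the networks in $\mathcal S$ have positive output, no zero pre-activation, and a common activation pattern. Let $\Omega$ be the open set of those whose pattern has one of three forms:

- (I) no core neuron is active;
- (II) no neuron indexed by $E$, in the first or third layer, is active;
- (III) for some test $\tau$, the active neurons in the three layers are $\tau$ together with a subset of $A$, then $D\cup\{d_i\}$, then $i$.

A *cell* is the non-empty part of $\Omega$ with a given pattern. Let $\gamma(W)$ list the vectors $w_iv_{ki}u_{kj}\omega_j$ for all paths $(j,k,i)$ that use only outer weights, together with the vectors $w_i\big(\sum_{k\in D}v_{ki}u_{kj}\big)\omega_j$ for all test sums. This is a polynomial in $\xi(W)$ and is invariant under rescaling.

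With the switches frozen at the pattern of a cell, the input gradient of $y$ is a sum of entries of $\gamma$. Hence the networks in $\mathcal S$ share one value $\gamma^\circ$ and compute one function $y^\circ$ on $\Omega$.

**Lemma 7.** *Each entry of $\gamma(W)$ is a fixed linear combination of these frozen gradients. For $W$ near $\mathcal S$, we have $\xi(W)=\zeta\cdot\Xi(\gamma(W))$ for a bounded rescaling $\zeta$, where $\Xi$ is a fixed smooth map with $\Xi(\gamma^\circ)=\xi^\circ$.*

**Lemma 8.** *There is a finite set $X\subset\Omega$, containing a basis of $\mathbb R^{n_0}$ in each cell, with the following property. If $\|W\|\le\rho$ and $y(\cdot,W)=y^\circ$ on $X$, then $W\in\mathcal S$ after a permutation of neurons.*

Lemma 8 is what makes the result global. It places no genericity assumption on $W$. Its proof uses the fact that the second layer is narrower than the first: wherever a competing first layer is locally linear, the competitor depends on only $n_2$ linear forms.

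### 3.5 Stable global minima

It remains to make the incidences survive changes in the data. We choose labels that reward $w_ig_i$ at a lock input and penalize its positive part twice as much. The net effect is a penalty on $|w_ig_i|$, whose corner stays at zero under small perturbations.

**Theorem 3.** *Let $Q,V,s$ be as in Section 3.2, and use the architecture above, whose widths are $O(s)$. For any $\lambda_0,\varepsilon>0$, there are an open interval $\Lambda\ni\lambda_0$ and a distribution of $(a,b)$ with a smooth compactly supported density such that the following holds.*

*Fix $\lambda\in\Lambda$ and draw $N$ independent samples. With probability at least $1-Ce^{-cN}$, there is a smooth map $t\mapsto W(t)$ on a compact neighbourhood of $V$ such that:*

1. *the global minimizers of $\ell_\lambda$ are exactly the weights $W(t)$, $t\in V$, and their permutations;*
2. *$\ell_\lambda(W(t))-\min\ell_\lambda\le C|Q(t)|$;*
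3. *both $\|W(t)-W(t')\|$ and $\sup_{|a|\le1}|y(a,W(t))-y(a,W(t'))|$ lie between $c|t-t'|$ and $C|t-t'|$;*
4. *$\min\ell_\lambda\le\varepsilon\,\ell(0)$.*

*The constants depend on the construction but not on $N$. For every large $N$, these conclusions also hold on a non-empty open set of tuples $((a_p,b_p)_{p\le N},\lambda)$.*

**Theorem 4.** *Let $k\ge2$ and take $Q(t)=(t-1)^{2^k}$, so that the widths are $O(k)$. Whenever the conclusions of Theorem 3 hold, the global minimizer $W^*$ is unique up to permutations, and $\ell_\lambda$ is not piecewise strongly convex on any neighbourhood of it.*

*For every small $r>0$, there is a point at distance $r$ from $W^*$ with excess loss at most $Cr^{2^k}$. Gradient flow from that point needs time at least $c\,r^{2-2^k}$ to halve its distance to $W^*$.*

Here gradient flow means any absolutely continuous curve along which $\int\|\dot W\|^2$ is at most the decrease in $\ell_\lambda$. This includes Clarke subgradient flow [5].

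The order of flatness cannot be much larger. For continuous semialgebraic functions on a compact semialgebraic set in $\mathbb R^m$, with the set and graphs described by polynomials of degree at most $D$, the exponent in the Łojasiewicz inequality is at most $(8D)^{2(m+7)}$ [1]. Three hidden layers give $D=8$. Among architectures with widths at most $n$, the worst order of flatness at an isolated global minimizer therefore lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$, with the lower bound holding on open sets of data.

## 4 Conclusion

With three hidden layers, piecewise strong convexity cannot be extended to global minimizers under hypotheses that ask only for small relative training error, a continuous data distribution and a large sample. Removing function-preserving symmetries does not help, because the flat directions above change the predictor.

The construction has limits. It uses particular widths and says nothing about wider networks on the same data. The sample size comes from a compactness argument and is not estimated. The minimizers lie on boundaries between activation regions, so we do not decide what happens at differentiable global minimizers.

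## 5 Appendix

**Proof of Lemma 1.** Multiplying one layer by a positive number multiplies the output by that number. Differentiating in this direction at a local minimizer gives, for every layer $W_i$,
$$\lambda\|W_i\|_F^2=\frac1N\sum_p\big(b_p-y(a_p,W)\big)\,y(a_p,W).$$
So all layers have the same Frobenius norm $\nu>0$. Since $|y(a_p,W)|\le r\nu^2\|W\|_*^{H-1}$, Cauchy–Schwarz gives $\lambda\nu^2\le\sqrt{2\ell(W)}\,r\nu^2\|W\|_*^{H-1}$. ∎

**Proof of Lemma 2.** A small ball about $W^*$ meets only pieces that contain $W^*$, and their functions $\phi_i$ are $\theta$-strongly convex on it. For a unit vector $Y$, set
$$F(r)=\frac{\ell_\lambda(W^*+rY)-\ell_\lambda(W^*)}r-\frac{\theta r}2 .$$
Replacing $\ell_\lambda$ by any of these $\phi_i$ gives a continuous non-decreasing function of $r>0$. The continuous function $F$ agrees at each point with one of these finitely many functions. Hence $F(r')\ge F(r)$ for all $r'$ slightly above $r$, and $F$ is non-decreasing. Local minimality gives $\liminf_{r\to0}F(r)\ge0$, so $F\ge0$. ∎

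**Proof of Lemma 3.** Represent each intermediate value as a difference of two values computed with $+$ and $\times$ alone. This writes $Q=Q^+-Q^-$ using $O(s)$ operations, all with non-negative results when $t>0$.

Start with the projective frame $o=(0:0:1)$, $\infty_1=(1:0:0)$, $\infty_2=(0:1:0)$, $(1:1:1)$. Joins give the diagonal and the line at infinity. Represent a number $\alpha$ by the affine point $(\alpha,\alpha)$. For each coordinate of $t$, introduce a *variable point* incident with the diagonal.

Joins with $\infty_1$ and $\infty_2$ give horizontal and vertical lines. Thus we can construct $(\alpha,\beta)$ from the numbers $\alpha,\beta$, and recover $\beta$ from $(\alpha,\beta)$. To compute $\alpha\beta+\beta'$:

1. Meet the line through $o$ and $(1,\alpha)$ with the line at infinity, obtaining $(1:\alpha:0)$.
2. Join this point to $(0,\beta')$.
3. Meet the resulting line with the vertical line at $\beta$, obtaining $(\beta,\alpha\beta+\beta')$.

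For all real values of the numbers, each join is of distinct points and each meet is of distinct lines. Record each as a new object with two incidences. Finally, for each component of $Q$, require the point representing $Q^+$ to lie on the vertical line at $Q^-$.

For $t\in T$, all points have non-negative homogeneous coordinates. Each line avoids one fixed member of $\{o,\infty_1,\infty_2\}$ for all $t$. Apply the linear map $I+\mathbf 1\mathbf 1^T$. The points become strictly positive, and the line at infinity becomes $h$. Let $c_i$ be the image of the point avoided by line $i$.

Normalize each frame point by prescribing its three coordinates. Normalize variable points by $h\cdot p_j=1$, and the remaining points by prescribing their first coordinate to be $1$. The errors in the final incidences are smooth multiples of the components of $Q$. This proves (a).

In any solution the vectors are non-zero and the variable points are finite. They define some $t\in\mathbb R^d$. The joins, meets and normalizations determine every other vector, and the final incidences say that $Q(t)=0$. This proves (b).

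After a small perturbation, the new frame is the image of the old one under a projective map close to the identity. Apply that map to the family and normalize again, which is possible on $T$ by compactness. Near the old solutions, the variable points remain finite relative to the new frame. The preceding argument then proves (c). ∎

**Proof of Lemma 4.** At the stated parameters, row $0$ vanishes and the other rows form an upper triangular orthogonal matrix. This matrix is diagonal with entries $\pm1$, so $Z_0$ is the only solution with entries at most $1/2$.

There are $q(q+1)$ scalar equations and as many unknowns. An element of the kernel of the derivative at $Z_0$ has row $0$ equal to zero, and its remaining block is both skew and upper triangular. It therefore vanishes. The implicit function theorem gives a unique smooth solution near $Z_0$. Since $Z^TZ=S$ bounds all solutions, compactness shows that for nearby parameters every solution with entries at most $1/2$ is near $Z_0$. ∎

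**Proof of Lemma 5.** At $\xi^\circ$, the matrix $G=Z_\epsilon^TZ_\epsilon$ is positive definite. Nearby, its polar factors are smooth and $O$ is close to $I$. By (2), the conditions $L^TP=G$ and $\|W\|^2=R(\xi)$ are together equivalent to
$$P=LO,\qquad L^TL=\Gamma .$$

Tests of kinds 3 and 4 say that the vectors $p_j=\delta^{-1}(P_{kj})_{k\in B_0}$ and $l_i=\delta^{-1}(L_{ki})_{k\in B_0}$ satisfy a perturbed system of Lemma 3. Choose them from the family in Lemma 3(c). They determine the rows of $L$ in $B_0$. Indeed, the linear map sending a row to its entries at lines, and the entries of its product with $O$ at points, is close to the identity.

The equation $L^TL=\Gamma$ and the remaining test sums of kinds 1 and 2 now form a system (1) for the slack rows. Its parameters are close to those used for $W^\circ(t)$, so Lemma 4 solves it. This defines $W_\xi(t)$. Only its incidence sums can differ from those of $\xi$, and they are $O(|Q(t)|)$.

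For the converse, Lemma 3(b) or (c) determines the rows in $B_0$ from some $t\in V$. The uniqueness in Lemma 4 then determines the slack rows. ∎

**Proof of Lemma 6.** The contribution of the outer weights is a sum of exponentials of linear forms in $\zeta$. It includes positive multiples of $e^{2\zeta_j}$, $e^{-2\zeta_i}$ and $e^{2(\zeta_\star-\zeta_k)}$ for all neurons $j,k,i$ of the three layers. It is therefore strictly convex.

Along a line in $\zeta$, the other term has the form $2\|e^{\alpha D}G'e^{\alpha D'}\|_{\rm nuc}$, with $D,D'$ real and diagonal. As a function of complex $\alpha$, this is subharmonic and depends only on $\operatorname{Re}\alpha$. Hence it is convex.

For $W\in\mathcal S$, identity (2) gives $R(\zeta\cdot\xi^\circ)\le\|\zeta\cdot W\|^2$, with equality at $0$. The right side has zero derivative at $0$ because $W$ is balanced. Every subgradient of the left side at $0$ is thus zero. ∎

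**Proof of Lemma 7.** A path $(j,k,i)$ uses only outer weights exactly when $k\notin B$, or when $j,i\notin E$. For such a path, steering gives an input at which:

- $x_j=z_k=g_i=0$;
- one of $\Sigma,\Sigma'$ not containing $j$, one set of dials not containing $k$, and one of $\star,\diamond$ different from $i$ are strictly active;
- all other pre-activations are negative.

All eight sign choices for $(x_j,z_k,g_i)$ occur nearby, in cells of form (I) or (II). The alternating sum of their frozen gradients is $w_iv_{ki}u_{kj}\omega_j$.

For a test, consider the input with $x_\tau=1$, $x_j=0$ on $A$, and all other coordinates $-1$. All its patterns of form (III) occur nearby. Taking differences of their gradients and subtracting outer paths gives the remaining entries of $\gamma$.

For $W$ near $\mathcal S$, rescale so that $w_i$, $v_{k\star}$ and $(\omega_j)_j$ take their values on $\mathcal S$. All outer weights $u_{kj}$ and all $v_{k\star}$ are non-zero there. A path $(j,k,\star)$ through a dial then determines $\omega_j$. The outer paths ending in $\star$ determine the outer $u_{kj}$. The outer paths starting in $\Sigma$ determine the outer $v_{ki}$. The remaining entries determine the test sums. Each step is a division by a quantity that is non-zero at $\gamma^\circ$, and this defines $\Xi$. ∎

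**Proof of Lemma 8.** Suppose first that $\|\tilde W\|\le\rho$ and $y(\cdot,\tilde W)=y^\circ$ on all of $\Omega$. Since $y^\circ>0$, a ReLU on the output can be ignored. We use the vector $x$ of the networks in $\mathcal S$ as coordinates on input space.

For a set $A$ of first-layer neurons that is disjoint from $E$ and contains $\Sigma$ or $\Sigma'$, let $R_A$ be the span of the rows $(u_{kj})_{j\in A}$, extended by zero. It has dimension $n_2$. We use the following observation.

> (∗) Suppose $z=0$ at $x$, the positive coordinates of $x$ form such a set $A$, and at most one coordinate is zero. Then the span of the gradients of $y^\circ$ in any neighbourhood of $x$ contains $R_A$. It also contains $e_j$ if $x_j=0$.

To see this, steer $z$ slightly so that a dial $d_\star\ne k$ dominates and only $\star$ is active in the third layer. Switching neuron $k$ changes the gradient by a non-zero multiple of its row restricted to $A$. With only $d_\star$ active in the second layer, switching $j$ changes the gradient by a non-zero multiple of $e_j$. These patterns have form (I) or (II).

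*Step 1: first-layer neurons outside $E$.* Fix $j\notin E$ and a set $A$ as above with $j\notin A$. Consider the points with $z=0$, $x_j=0$, positive coordinates on $A$, and negative coordinates elsewhere. They form a non-empty relatively open subset of $(R_A+\mathbb Re_j)^\perp$.

At each such point, some non-zero first-layer vector $\tilde\omega$ satisfies $\tilde\omega\cdot x=0$. Otherwise the competitor would locally be a function of $n_2$ linear forms, whereas (∗) gives $n_2+1$ independent gradients. There are finitely many $\tilde\omega$, so a non-zero one lies in $R_A+\mathbb Re_j$.

Assume $j\notin\Sigma$, using $\Sigma'$ otherwise. Identify $\Pi$ with a vector space over $\mathbb F_2$. Take $A=\Sigma\cup(F\setminus\{j\})$, where $F$ ranges over the zero sets of the $2|\Pi|$ affine functions. Any two of these sets $A$ differ in at least $|\Pi|/2-1\ge n_2$ elements of $\Pi$.

The corresponding spaces $R_A+\mathbb Re_j$ meet pairwise only in $\mathbb Re_j$. Indeed, the coordinates in $\Sigma$ force two representations of a common vector to use the same combination of rows. That combination annihilates $n_2$ independent columns from $\Pi$, so it is zero. Since $2|\Pi|>n_1$, some non-zero $\tilde\omega$ belongs to two of the spaces and is a multiple of $e_j$.

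*Step 2: the rest of the first layer.* By Lemma 7, the gradients of $y^\circ$ span $\mathbb R^{n_1}$. Hence the $\tilde\omega$ form a basis, and each has non-zero outgoing weights. The $q$ vectors not found in Step 1, which we call *remaining*, have independent restrictions to $E$.

Take a generic point with $x=\mathbf 1$ on $\Sigma$ and $x<0$ elsewhere. The competitor's first layer is linear near it. By (∗), its $n_2$ second-layer pre-activations span exactly $R_\Sigma$, so they do not depend on the coordinates in $E$. By independence, an active remaining neuron would have zero outgoing weights. Thus none is active.

By continuity, each remaining vector is non-positive on all such points. So it has non-negative entries outside $\Sigma$ and a non-positive sum over $\Sigma$. Applying the same argument to $\Sigma'$ shows that it has non-negative entries everywhere and vanishes on $\Sigma$.

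For $j\in E$, take $x=\mathbf 1$ on $\Sigma$, $x_j=0$, and $-1$ elsewhere. By (∗), the function depends on $x_j$ near this point. Some remaining vector therefore satisfies $\tilde\omega\cdot x\ge0$, and it must be a positive multiple of $e_j$.

The multiples found in Step 1 are now also positive, since $y^\circ$ depends on each $x_j$ somewhere with $x_j>0$. After permutation and rescaling, the first layers agree.

*Step 3: the second layer.* Restrict to inputs that are negative on $E$ and positive elsewhere. On this region $z$ takes every value in $\mathbb R^{n_2}$. By (∗), $\tilde z=Kz$ for an invertible matrix $K$, so both networks are functions of $z$.

Fix $k$. Let $A$ now consist of a set of dials not containing $k$, together with any set of masks not containing $k$. Steer to a point where $z_k=0$, $z>0$ on $A$, and $z<0$ elsewhere, with $g_\star=0$, $g_\diamond>0$, and $g<0$ on $E$. Nearby, the common function is
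$$w_\diamond\,v_{\cdot\diamond}\cdot\sigma(z)+w_\star\,\sigma\big(v_{\cdot\star}\cdot\sigma(z)\big).$$
Let $n_A$ be $v_{\cdot\star}$ restricted to $A$ and extended by zero. The gradient jumps across $n_A^\perp$ where $z_k<0$. It does not jump there where $z_k>0$, because $v_{k\star}\ne0$.

A linear combination of ReLUs of linear forms has the same gradient jump at almost every point of a given hyperplane. So the competitor's second layer cannot be locally linear at any nearby point of $\{e_k,n_A\}^\perp$. Some row of $K$ therefore lies in $\operatorname{span}(e_k,n_A)$.

There are at least $2^{q-1}>n_2$ choices of $A$. The vectors $n_A$ have different supports, so these planes meet pairwise only in $\mathbb Re_k$. Hence some row of $K$ is a multiple of $e_k$. This holds for all $k$. The multiples are positive, because the function depends on $z_k$ somewhere with $z_k>0$. After permutation and rescaling, $\tilde u_{kj}=u_{kj}$ for all $j\notin E$.

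*Step 4: the third layer.* Restrict further to $z<0$ on $B$ and $z>0$ elsewhere. Here the $g_i$ are independent linear forms. Each hyperplane $g_i=0$ carries a gradient jump within the region of positive output. The competitor has only $n_3$ third-layer neurons, so they correspond bijectively to these hyperplanes.

After permutation and rescaling, $\tilde w_i=w_i$ and $\tilde g_i=\pm g_i$ on this region. Since $\sigma(-g)=\sigma(g)-g$, the sum of $w_ig_i$ over the indices with a minus sign vanishes on an open set. Independence excludes such indices. Thus $\tilde v_{ki}=v_{ki}$ for $k\notin B$.

*Step 5: the other outer weights.* Let $k\in B$ and $i\notin E$. In the region of Step 3, take $z_k=0$, $z_{d_i}>0$, and all other coordinates of $z$ negative. The right derivative in $z_k$ gives $\tilde v_{ki}=v_{ki}$.

Let $k\notin B$ and $j\in E$. Take $x_j=0$, $x>0$ on $\Sigma$, and $x<0$ elsewhere. Steer so that a dial $d_\star\ne k$ dominates, $z_k$ is small and non-zero, and the other coordinates of $z$ are negative. Comparing the right derivatives in $x_j$ for the two signs of $z_k$ gives $\tilde u_{kj}=u_{kj}$. All outer weights now agree.

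*Step 6: the core.* For $k\in B$, work in the region of Step 3 and take $z_k=1$, $z_{d_\star}=1/(2M)$, and all other coordinates of $z$ negative. This point lies in the closure of a cell of form (II). Equality of the outputs gives
$$\sum_{i\in E}w_i\,\sigma\big(\tilde v_{ki}-\tfrac12\big)=0 .$$
So all entries of $\tilde L$ are at most $1/2$.

Now consider a test, near the input used for it in the proof of Lemma 7. The competitor has the same second-layer pattern there. By the bound just proved and the size of $M$, its third-layer neurons other than $i$ are inactive. Neuron $i$ is active because the output is positive. Comparing gradients shows that all test sums agree.

Undoing the rescalings, we have $\xi(\tilde W)=\zeta\cdot\xi^\circ$ after a permutation. By (2) and Lemma 6,
$$\rho^2\ge\|\tilde W\|^2\ge R(\zeta\cdot\xi^\circ)\ge\rho^2 .$$
Hence $\zeta=0$, and Lemma 5 gives $\tilde W\in\mathcal S$.

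*Step 7: finitely many inputs.* Choose a finite $X_0\subset\Omega$ containing a basis in each cell. Take a small open neighbourhood of $\mathcal S$ on which the patterns at $X_0$ are fixed. A network in it that fits $X_0$ has $\gamma=\gamma^\circ$ by Lemma 7. If its norm is at most $\rho$, then Lemmas 7, 6 and 5 place it in $\mathcal S$.

The weights of norm at most $\rho$ outside all permutations of this neighbourhood form a compact set. By Steps 1–6, each of them disagrees with $y^\circ$ at some point of $\Omega$. Disagreement is an open condition, so finitely many points suffice. Add them to $X_0$. ∎

**Proof of Theorem 3.** Let $a_1,\dots,a_{N_0}$ list $X$ and the lock inputs, and put $y^\circ=0$ at the latter. For each lock input and each line $i$ incident with its point, let $f_\nu(W)$ be the value of $w_ig_i$ at that input.

Fix a small bounded open neighbourhood $\mathcal N$ of $\mathcal S$. We require that $w_i>0$ on $\mathcal N$, and that all pre-activations near the inputs $a_p$ keep their signs, apart from those defining the $f_\nu$. Shrink $T$ so that $W^\circ(T)\subset\mathcal N$.

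The two values of $f_\nu$ belonging to an incident pair $(i,j)$ are
$$w_i\Big(\sum_{k\in B_0}v_{ki}u_{kj}+v_{m_ji}u_{m_jj}\Big)x_j\qquad\text{and}\qquad w_iv_{m_ji}u_{m_jj'}x_{j'} .$$
Both are linear in $\gamma$, and on $\mathcal N$
$$c\Delta\le\sum_\nu|f_\nu|\le C|\gamma-\gamma^\circ|.\tag{3}$$

*The labels.* By Lemma 7, there are numbers $\beta_a$ with $\sum_\nu f_\nu(W)=\sum_{a\in X}\beta_a\,y(a,W)$ on $\mathcal N$. For small $\eta>0$, give $a\in X$ the label $y^\circ(a)+\eta\beta_a$, and give each lock input the label $-2\eta$. Call the resulting training error $\ell^0$. Expanding the squares and using $2\sigma(f)-f=|f|$ gives, on $\mathcal N$,
$$N_0\,\ell^0(W)=C_0\eta^2+\frac12\sum_p\big(y(a_p,W)-y^\circ(a_p)\big)^2+\eta\sum_\nu|f_\nu(W)|,\tag{4}$$
where $C_0$ is a constant.

*Locating the minimizers.* Put $\lambda_1=\eta^{3/2}$, and let $W$ minimize $\ell^0+\frac{\lambda_1}2\|\cdot\|^2$. Until $\eta$ is fixed below, constants do not depend on it. Comparison with $\mathcal S$ gives
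$$\ell^0(W)=O(\eta^{3/2}),\qquad \|W\|^2\le\rho^2+O(\eta^{1/2}).$$
By Lemma 8 and compactness, all such minimizers approach $\mathcal S$, up to permutations, as $\eta\to0$.

On $\mathcal N$, identity (2) and Lemmas 6 and 7 give $\|W\|^2\ge\rho^2-C|\gamma-\gamma^\circ|$. Using (4) and comparing with $\mathcal S$ again,
$$c|\gamma-\gamma^\circ|^2\le\lambda_1\big(\rho^2-\|W\|^2\big)\le C\lambda_1|\gamma-\gamma^\circ| .$$
Thus the minimizers satisfy
$$|\gamma(W)-\gamma^\circ|\le C\eta^{3/2}.\tag{5}$$

*Moving the data.* Call a sample of any size *$\kappa$-close* if it lies in the disjoint open balls of radius $\kappa$ about the $N_0$ labelled points, and the fraction in each ball differs from $1/N_0$ by less than $\kappa$. Consider such a sample, with $|\lambda-\lambda_1|<\kappa$.

As $\kappa\to0$, the regularized losses converge uniformly on bounded sets and are uniformly coercive. So if $\kappa$ is small in terms of $\eta$, their minimizers are still close to $\mathcal S$ up to permutations, and satisfy (5) with a larger constant.

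For $W\in\mathcal N$, the network is linear near each $a_p$, say $y=h_p(W)\cdot a$. The vector $h_p$ is a Lipschitz function of $\gamma$. On $X$ it is linear in $\gamma$. At a lock input it is a sum of terms $\sigma(\alpha)\omega$, where $\alpha\omega$ is linear in $\gamma$ and $\omega$ stays in an acute cone; the map $\alpha\omega\mapsto\sigma(\alpha)\omega$ is then $1$-Lipschitz.

In particular, $\ell$ is a Lipschitz function of $\gamma$ on $\mathcal N$. Moreover, $\ell-\ell^0$ is a quadratic polynomial in the $h_p$ with coefficients $O(\kappa)$, so it is $O(\kappa)$-Lipschitz in $\gamma$.

*The incidences remain exact.* Let $W\in\mathcal N$ be a global minimizer, and write $\Delta=\Delta(\xi(W))$. Obtain $\xi$ from $\xi(W)$ by setting to zero the coordinates that occur in $\Delta$. For $t\in V$, the weights $W'=W_\xi(t)$ lie in $\mathcal N$ and satisfy
$$f_\nu(W')=0,\qquad |\gamma(W')-\gamma(W)|\le C\Delta,\qquad \|W'\|^2=R(\xi)\le\|W\|^2 .$$
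By (3), (4) and (5),
$$\ell_\lambda(W')-\ell_\lambda(W)\le\big(-c\eta+C\eta^{3/2}+C\kappa\big)\Delta+\frac\lambda2\big(R(\xi)-\|W\|^2\big).$$
Fix $\eta$ and then $\kappa$ small enough that the first bracket is negative. Minimality forces $\Delta=0$ and $\|W\|^2=R(\xi)$. By Lemma 5, $W=W_\xi(t)$ for some $t\in V$. Every $W_\xi(t')$ with $t'\in V$ has the same $\gamma$ and the same norm, and is also a global minimizer.

*Only one $\xi$ occurs.* Fix the inputs and $\lambda$. As a function of the label vector $b$, the quantity $\min_W\ell_\lambda-|b|^2/(2N)$ is a finite-valued infimum of affine functions. It is concave, hence differentiable almost everywhere. Wherever it is differentiable, all minimizers have the same fitted values.

A $\kappa$-close sample contains a basis in each cell. For almost all labels, the minimizers in $\mathcal N$ therefore share one $\gamma$. By Lemma 7, their vectors $\xi$ are rescalings of one another.

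For each such $\xi$ and small $\zeta$, the weights $W_{\zeta\cdot\xi}(t)$, $t\in V$, have the same training error and squared norm $R(\zeta\cdot\xi)$. So $\xi$ locally minimizes $R$ on its rescaling orbit. Lemma 6 shows that $\xi$ is unique.

*The four conclusions.* Put $W(t)=W_\xi(t)$. We have proved conclusion 1. Along this family the norm is constant, and $\gamma$ differs from its optimal value by $O(|Q(t)|)$. This gives conclusion 2.

The upper bounds in conclusion 3 follow from smoothness of $W(t)$ and the local Lipschitz dependence of $y$ on $W$. For the lower bounds, fix a point $j$ and $k\in B_0$. Steering gives an input at which the active neurons are $\Sigma\cup\{j\}$, then $\{k,d_\star\}$, then $\star$, throughout the family. There
$$y(a,W(t))=\mathrm{const}+w_\star v_{k\star}x_j\,u_{kj}(t),$$
with a non-zero coefficient that does not depend on $t$. Hence $p(t)$, and with it $t$, is a Lipschitz function of the predictor, and therefore also of the weights.

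Conclusion 4 holds if $\eta$ and $\kappa$ were chosen small enough, since $\min\ell_\lambda\to0$ while $\ell(0)$ stays bounded below.

Finally, take the equal mixture of smooth densities compactly supported in the $N_0$ balls. By Hoeffding's inequality, a sample is $\kappa$-close with probability at least $1-2N_0e^{-2\kappa^2N}$. The exceptional labels have probability zero.

For large $N$, the $\kappa$-close samples form a non-empty open set. The tuples of data and $\lambda$ whose minimizers do not share their fitted values form a semialgebraic null set, which is nowhere dense. This proves the statement about open sets.

Multiplying all inputs and labels by $\alpha>0$, and $\lambda$ by $\alpha^2$, multiplies $\ell_\lambda$ by $\alpha^2$. We may therefore move $\lambda_1$ to $\lambda_0$. ∎

**Proof of Theorem 4.** Repeated squaring computes $Q$ with $k+O(1)$ operations, and $V=\{1\}$. By Theorem 3, the minimizer $W^*=W(1)$ is unique up to permutations, and
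$$\ell_\lambda(W(t))-\ell_\lambda(W^*)\le C\|W(t)-W^*\|^{2^k}.$$
The distance on the right takes every small positive value. Quadratic growth fails, so Lemma 2 excludes piecewise strong convexity near $W^*$.

Suppose a gradient flow starts at such a point, at distance $r$ from $W^*$, and halves that distance in time $\tau$. By Cauchy–Schwarz,
$$\frac{r^2}4\le\tau\int_0^\tau\|\dot W\|^2\le C\tau r^{2^k}.$$
Hence $\tau\ge c\,r^{2-2^k}$. ∎
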